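# Margin generalization on modular arithmetic can be proved by counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization theorem that Mohamadi et al. (2023) use to explain grokking in two-layer quadratic networks. A network with bounded weights is the mean of a random neuron described by $5p$ signs. At the relevant margin, an average of $O(\log p)$ such neurons approximates all of its logits, and a union bound over these averages finishes the proof. The only outside result used is Hoeffding's inequality. Under the original hypotheses, the argument also lowers the sample complexity for addition mod $p$ from $\tilde O(p^{5/3})$ to $O(p\log p)$, which is optimal for this class of networks up to the logarithm. We also give a short proof of the accompanying $\Omega(p^2)$ lower bound for kernel methods.

## 1 Introduction

Power et al. (2022) observed that a network trained on modular arithmetic may fit its training set early and become accurate on unseen inputs much later. They named this delay "grokking." One part of explaining it is to prove that the late solutions generalize from a small fraction of the $p^2$ possible inputs.

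Gromov (2023) exhibited grokking in two-layer quadratic networks and wrote down weights that solve the task. Morwani et al. (2024) described the networks of maximal $L_{2,3}$-normalized margin on the full dataset. McCracken et al. (2025) studied solutions that use only $O(\log p)$ frequencies. For a model with shared embeddings, Huang & Li (2025) proved a sample bound of $\tilde O(hp)$ at width $h$, which is $\tilde O(p^2)$ when $h$ is of order $p$. Our starting point is the main theorem of Mohamadi et al. (2023): quadratic networks with width $O(p)$, bounded weights and training margin $p$ generalize from $\tilde O(p^{5/3})$ samples. Its proof, both there and in the extended version (Mohamadi et al., 2024), is a PAC-Bayesian analysis of Gaussian weight perturbations. We know of no other proof in the literature.

This note proves the theorem, with a better rate, by counting a finite set of functions. The techniques are classical. Approximating a mean by a few samples is Maurey's method (Pisier, 1981), which Barron (1993) applied to two-layer networks. Combining it with a union bound to get a margin bound is the argument of Schapire et al. (1998) for voting classifiers, and we follow their scheme. Arora et al. (2018) similarly used compression in place of PAC-Bayes. Convex combinations of sign matrices and sign tensors appear in Srebro & Shraibman (2005) and Ghadermarzy et al. (2017). Our contribution is to observe that the networks in question are voting classifiers over at most $2^{5p}$ base functions, so that no perturbation analysis is needed.

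## 2 Setup

Fix an integer $p\ge2$. A pair $(a,b)\in\mathbb Z_p^2$ is encoded as $x=(e_a,e_b)\in\mathbb R^{2p}$ and has label $y=a+b \bmod p$. The network is

$$
f(\theta;x)=V(Wx)^{\odot2},\qquad \theta=(W,V),\quad W\in\mathbb R^{h\times2p},\quad V\in\mathbb R^{p\times h}.
$$

We usually omit $\theta$, so the $q$th logit is $f_q(x)=\sum_{i=1}^hV_{qi}(Wx)_i^2$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute entry. Logarithms are natural.

Let $\mathcal D$ be the uniform distribution on the $p^2$ labeled examples. The training set $\mathcal D_{\rm train}$ consists of $m$ uniform draws, either with or without replacement. Our proofs cover both cases. For any function $g$ from inputs to $\mathbb R^p$, define its margin and margin loss by

$$
\operatorname{mar}_g(x,y)=g_y(x)-\max_{q\ne y}g_q(x),\qquad 
L_\gamma(g,\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\operatorname{mar}_g(x,y)\le\gamma\big].
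$$

Likewise, $L_\gamma(g,\mathcal D_{\rm train})$ is the fraction of training examples with margin at most $\gamma$.

## 3 Generalization Bound

Theorem 1 of Mohamadi et al. (2023), stated formally as their Theorem 10, bounds $L_0(f,\mathcal D)-L_p(f,\mathcal D_{\rm train})$ by $\tilde O(\sqrt{p^{5/3}/m})$. The following statement has the same hypotheses and implies it.

**Theorem 1** (Informal version of Theorem 5)**.** *Let $h=O(p)$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal D_{\rm train}$, every network with $\|W\|_\infty=O(1)$ and $\|V\|_\infty=O(1)$ satisfies*

$$
L_0(f,\mathcal D)\le L_p(f,\mathcal D_{\rm train})+O\left(\sqrt{\frac{p\log p+\log(1/\delta)}{m}}\right).
$$

The complete proof is in Appendix B, which does not depend on the other appendices.

The idea is to pick a hidden unit at random and round its weights to signs without bias. We round the input weights twice, independently, so that the product of the two preactivations has the required square as its mean. After scaling, this gives a random function of size $O(p)$ whose mean is exactly $f$. The margin is also of order $p$, so averaging $O(\log p)$ copies gives enough accuracy on every logit of every input. Such an average is specified by $O(p\log p)$ bits.

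The earlier proof starts from the PAC-Bayes theorem (McAllester, 2003), through a margin lemma of Neyshabur et al. (2018). It expands the perturbed network into five error terms and controls them with Gaussian and sub-exponential tail bounds, including a truncation for the cubic term. It also imposes a zero-sum condition on the rows of $V$, which requires a separate reduction. Here all of these steps are replaced by one expectation identity and two applications of Hoeffding's inequality. The rate improves because the Gaussian prior pays for all $3ph$ weights, whereas the count pays for only $O(\log p)$ neurons.

The exponent of $p$ cannot be lowered further. Appendix A shows that, for every training set, some network with width $8p$ and weights in $[-1,1]$ has $L_p(f,\mathcal D_{\rm train})=0$ and $L_0(f,\mathcal D)\ge1-m/p$.

## 4 Why do kernels need more data?

The explanation of grokking in Mohamadi et al. (2023) contrasts the margin bound with a lower bound for early training, when the network behaves like a kernel predictor. The relevant kernel is unchanged by relabeling the values of either summand. Their lower bound, which is independent of Theorem 1, also has a short proof.

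**Theorem 2** (Informal version of Theorem 7)**.** *Suppose $m\le(p-1)(p-2)/2$. For any permutation-invariant kernel, the best kernel predictor built on the training inputs has expected population square loss at least half that of the zero predictor.*

Appendix C proves this with the same constants as their Theorem 15. The original argument computes second moments of randomly permuted targets. We instead average the projection onto the space of available predictors. Symmetry gives this average an eigenvalue of multiplicity at least $(p-1)^2$, and its trace is at most $m$.

## 5 Discussion

Bounded weights and a margin proportional to the width let a quadratic network be approximated using $O(p\log p)$ bits, and this alone accounts for its generalization. The proof uses no arithmetic property of the labels. It widens the separation between large-margin networks and invariant kernels to $O(p\log p)$ versus $\Omega(p^2)$ samples.

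Like the original theorem, ours does not show that an optimizer reaches the required margin. Our constants are also large, so the bound does not predict the thresholds seen in experiments with small $p$. We leave open whether the factor $\log p$ is necessary.

## A Construction

This appendix shows that the margin in Theorem 1 is attainable and that $\Omega(p)$ samples are necessary. We use the Fourier construction of Mohamadi et al. (2023, Appendix B) and erase the weights of unseen inputs.

**Proposition 3.** *For every training set of size $m$, there is a network with $h=8p$ and $\|W\|_\infty,\|V\|_\infty\le1$ such that $L_p(f,\mathcal D_{\rm train})=0$ and $L_0(f,\mathcal D)\ge1-m/p$.*

*Proof.* We have

$$
p\,\mathbf 1[a+b\equiv q]=\sum_{j=0}^{p-1}\cos\frac{2\pi j(a+b-q)}{p}.
$$

The angle addition formulas turn the right side into a sum of $4p$ products $v(q)\alpha(a)\beta(b)$, with all factors in $[-1,1]$. Since $4v\alpha\beta=v(\alpha+\beta)^2-v(\alpha-\beta)^2$, two hidden units per product give a network with logits $4p\,\mathbf 1[a+b\equiv q]$ and margin $4p$.

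Now set every $\alpha(a)$ to zero whenever $a$ is not the first summand of a training example. The training outputs do not change. For at least $p-m$ values of $a$, all logits vanish for every $b$, so the margin is zero. ∎

## B Margin-Based Generalization Bound

### B.1 Background on bounded variables

We use one standard inequality.

**Proposition 4** (Hoeffding, 1963, Theorems 2 and 4)**.** *Let $Z_1,\dots,Z_n$ be i.i.d., or drawn uniformly without replacement from a finite list. Suppose they have mean $\mu$ and lie in an interval of length $\ell$, and let $\bar Z$ be their average. For $\varepsilon>0$, each of $\Pr[\bar Z\ge\mu+\varepsilon]$ and $\Pr[\bar Z\le\mu-\varepsilon]$ is at most $\exp(-2n\varepsilon^2/\ell^2)$.*

### B.2 Generalization Bound

**Theorem 5.** *Fix a width $h\ge1$, numbers $C_W,C_V,\gamma>0$, and $\delta\in(0,1)$. Set*

$$
B=hC_VC_W^2,\qquad k=\left\lceil \frac{512B^2}{\gamma^2}\log(3p^3)\right\rceil,\qquad 
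\varepsilon=\sqrt{\frac{5pk\log2+\log(1/\delta)}{2m}}.
$$

*With probability at least $1-\delta$ over $\mathcal D_{\rm train}$, every network of width $h$ with $\|W\|_\infty\le C_W$ and $\|V\|_\infty\le C_V$ satisfies*

$$
L_0(f,\mathcal D)\le L_\gamma(f,\mathcal D_{\rm train})+\varepsilon.
$$

*Proof.* Call a function of the form

$$
\phi(x)=B\,\langle s,x\rangle\langle t,x\rangle\,u,\qquad s,t\in\{\pm1\}^{2p},\quad u\in\{\pm1\}^p,
$$

a *sign neuron*. Each input has two entries equal to one and the rest zero, so $|\phi_q(x)|\le4B$. Let $\mathcal G$ be the set of averages of $k$ sign neurons, with repetition allowed. This set depends on neither the weights nor the training data, and $|\mathcal G|\le2^{5pk}$.

**Step 1: every network is close to a member of $\mathcal G$.** Fix $W,V$ within the stated bounds. Any $r\in[-1,1]$ is the mean of a random sign, namely one that equals $+1$ with probability $(1+r)/2$. Draw $i$ uniformly from $\{1,\dots,h\}$. Given $i$, draw all $5p$ signs independently, with

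$$
\mathbb E[s_j\mid i]=\mathbb E[t_j\mid i]=\frac{W_{ij}}{C_W},\qquad \mathbb E[u_q\mid i]=\frac{V_{qi}}{C_V}.
$$

By conditional independence, the resulting sign neuron satisfies

$$
\mathbb E\,\phi_q(x)=\frac Bh\sum_{i=1}^h\frac{(Wx)_i}{C_W}\cdot\frac{(Wx)_i}{C_W}\cdot\frac{V_{qi}}{C_V}=f_q(x).
$$

Let $g\in\mathcal G$ be the average of $k$ independent copies of $\phi$. Proposition 4 with $\ell=8B$, and a union bound over the $p^3$ pairs $(x,q)$, give

$$
\Pr\Big[\max_{x,q}|g_q(x)-f_q(x)|>\frac\gamma4\Big]\le2p^3\exp\Big(-\frac{k\gamma^2}{512B^2}\Big)\le\frac23.
$$

Hence some $g\in\mathcal G$ is within $\gamma/4$ of $f$ in every logit of every input. For this $g$,

$$
|\operatorname{mar}_g(x,y)-\operatorname{mar}_f(x,y)|\le\gamma/2\qquad\text{for all }(x,y). \tag{1}
$$

**Step 2: every member of $\mathcal G$ generalizes.** For each fixed $g\in\mathcal G$, apply Proposition 4 to the indicators $\mathbf 1[\operatorname{mar}_g(x,y)\le\gamma/2]$ of the $m$ training examples. Since $|\mathcal G|e^{-2m\varepsilon^2}\le\delta$, with probability at least $1-\delta$ we have

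$$
L_{\gamma/2}(g,\mathcal D)\le L_{\gamma/2}(g,\mathcal D_{\rm train})+\varepsilon\qquad\text{for all }g\in\mathcal G. \tag{2}
$$

On this event, take any network $f$ within the stated bounds, and choose $g$ as in Step 1. Then

$$
L_0(f,\mathcal D)\overset{(1)}{\le}L_{\gamma/2}(g,\mathcal D)\overset{(2)}{\le}L_{\gamma/2}(g,\mathcal D_{\rm train})+\varepsilon\overset{(1)}{\le}L_\gamma(f,\mathcal D_{\rm train})+\varepsilon. \qquad∎
$$

Taking $h=O(p)$, $C_W,C_V=O(1)$ and $\gamma=p$ gives $B/\gamma=O(1)$, so $k=O(\log p)$. This proves Theorem 1. Because $p\log p=O(p^{5/3})$, it also proves Theorems 1 and 10 of Mohamadi et al. (2023).

## C Kernel-Based Generalization Bound

Here we identify inputs with pairs in $\mathbb Z_p^2$, and real functions of the input with vectors in $\mathbb R^{p^2}$ under the standard inner product. For a class $c$, the target is $\tau(a,b)=\mathbf 1[a+b\equiv c]$. The population square loss of $\psi$ is $L^c(\psi)=p^{-2}\|\psi-\tau\|_2^2$, so the zero predictor has loss $1/p$.

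The proof below is a dimension argument in the tradition of Barron (1993) and Hsu (2025). Symmetry lets it apply to a single target, as in Abbe & Boix-Adserà (2022) and in the original proof.

**Definition 6.** For a pair $\sigma=(\sigma_1,\sigma_2)$ of permutations of $\mathbb Z_p$, write $\sigma(a,b)=(\sigma_1(a),\sigma_2(b))$. A kernel $K$ is *permutation invariant* if $K(\sigma x,\sigma x')=K(x,x')$ for all $\sigma,x,x'$.

**Theorem 7** (Mohamadi et al., 2023, Theorem 15)**.** *Let $K$ be permutation invariant, and let $x_1,\dots,x_m$ be the training inputs. For every class $c$,*

$$
\mathbb E\inf_{\lambda\in\mathbb R^m}L^c\Big(\sum_{j=1}^m\lambda_jK(x_j,\cdot)\Big)\ge\frac1p\Big(1-\frac1p-\frac m{p(p-1)}\Big).
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the functions $K(x_j,\cdot)$, and let $M=\mathbb E\,\Pi$. Then $0\preceq M\preceq I$ and $\operatorname{tr}M\le m$. The left side of the claim equals $p^{-2}\langle\tau,(I-M)\tau\rangle$.

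Since $K(\sigma x_j,x)=K(x_j,\sigma^{-1}x)$, applying $\sigma$ to the sample conjugates $\Pi$ by the corresponding permutation matrix. It also preserves the law of the sample, so $M(\sigma x,\sigma x')=M(x,x')$. Thus an entry of $M$ depends only on which coordinates of its two arguments agree, and we can write

$$
M\big((a,b),(a',b')\big)=\alpha+\beta\,\mathbf 1[a=a']+\beta'\,\mathbf 1[b=b']+\eta\,\mathbf 1[a=a',\,b=b'].
$$

Let $\mathcal Z$ be the space of $p\times p$ arrays whose rows and columns all sum to zero. The first three terms annihilate $\mathcal Z$, so $M$ acts on it as multiplication by $\eta$. As $\dim\mathcal Z=(p-1)^2$ and $M\succeq0$, the trace bound gives $\eta\le m/(p-1)^2$.

Each row and column of $\tau$ contains exactly one $1$. Therefore $\tau=z+\frac1p\mathbf 1$, where $z\in\mathcal Z$ and $\|z\|_2^2=p-1$. The vector $(I-M)z=(1-\eta)z$ is orthogonal to $\mathbf 1$, and $I-M\succeq0$, so

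$$
\langle\tau,(I-M)\tau\rangle=(1-\eta)(p-1)+\frac1{p^2}\langle\mathbf 1,(I-M)\mathbf 1\rangle\ge p-1-\frac m{p-1}.
$$

Dividing by $p^2$ gives the claim. ∎

For $m\le(p-1)(p-2)/2$, the bound is at least $1/(2p)$, which proves Theorem 2.
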